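# The storage needed for finding the M most probable configurations in r sweeps of a junction tree

Claude

*Autonomous unpublished manuscript*

The $M$ most probable configurations in a junction tree can be found by passing $M$ values for every separator configuration. Nilsson (1998) showed that one value is enough if the tables of all cliques are stored and consulted afterwards. We ask what can be done when the tables cannot be stored, but the potentials may be swept $r$ times, always in the order of the same collection of flows. For chains whose separators have $s$ configurations, and for each fixed $r$, the worst-case storage needed is $M+sM^{1/r}$, up to logarithmic factors. The lower bound holds for all randomized algorithms, on chains of polynomial length. Its second term is needed even to compute the $M$th probability alone. The upper bound is a randomized algorithm that works in any junction tree. With probability at least $1-1/M$ it returns the exact probabilities and an implicit description of the configurations.

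*Keywords:* junction tree, list Viterbi algorithm, lower bound, max-flow, most probable explanation, multi-pass streaming, sampling, storage

## 1. Introduction

Dawid (1992) found the most probable configuration in a junction tree by passing max-flows, each of them a vector indexed by the $s$ configurations of a separator. There are two classical extensions to the $M$ most probable configurations.

Seroussi and Golmard (1994) replaced each vector by a matrix with $M$ rows. The $M$ highest probabilities then emerge from a single collection of flows, in which a clique can be forgotten once it has sent its flow. On a chain, the working storage is of order $sM$.

Nilsson (1998) kept the vectors and added a partitioning scheme of the kind introduced by Lawler (1972). His method also needs only one collection (see his Section 4.5), and he observed that it finds about $s$ configurations for roughly the price of an ordinary propagation. However, it returns to the table of every clique, so its storage grows with the size of the tree.

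The same division exists in coding theory, between parallel and serial list Viterbi decoding (Seshadri and Sundberg, 1994). The algorithms of Eppstein (1998), Huang and Chiang (2005) and Eppstein and Kurz (2017) store a structure as large as the model. Yanover and Weiss (2004) recompute the max-marginals instead, using a number of propagations proportional to $M$.

Storage becomes the limiting resource when the potentials are generated from a long sequence of observations. Checkpointing and divide-and-conquer methods save storage by rereading chosen stretches of the sequence (Binder *et al.*, 1997; Ciaperoni *et al.*, 2022). Šrámek *et al.* (2007) compressed the back-pointers during a single pass, and Golod (2009) extended this to $M$ paths. Nye (2025) gave a single-pass lower bound, linear in the width, for one optimal path. For a constant number of passes, we know of no earlier bound that is independent of the length and improves on $sM$.

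In this paper we determine how far the advantages of the two classical methods can be combined. We allow $r$ sweeps over the potentials, all in the same order, and the answer is written after the last sweep. For chains, the results are as follows.

- If $s\ge 2r+2$, every randomized algorithm that computes the $M$th highest probability needs $sM^{1/r}/(78r^4)$ bits on some chain with at most $3(4s)^rM$ cliques. Listing all $M$ probabilities also needs $M-2$ bits (Theorem 1).
- If $r\le\log_2M$, a randomized algorithm finds the $M$ probabilities, and implicit descriptions of the configurations, with $O(sM^{1/r}\log^3M)+2^{O(r)}M$ words (Theorem 2). In a general junction tree, $s$ is replaced by the storage of an ordinary collection of max-flows.

Thus a second sweep reduces the number of rows in a flow from $M$ to about $\sqrt M$, but no constant number of sweeps reduces it to one. In Nilsson's case $M=s$, the storage for fixed $r$ is $s^{1+1/r}$, up to logarithmic factors.

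Several ideas are borrowed. The exponent $1/r$, and the use of padding to move a median, go back to the work of Munro and Paterson (1980) on selection from an explicit list. Lemma 2 is an information-theoretic form of the pass elimination of Guha and McGregor (2008). Thinning a list while doubling the weights of the survivors is standard in quantile summaries (see Cormode *et al.*, 2021), and we use our samples as $\varepsilon$-nets (Haussler and Welzl, 1987).

What is new in the lower bound is a chain in which the factors $s$ and $M^{1/r}$ multiply. What is new in the algorithm is a way of cutting the calculation at a few marked places, and a sampling bound for lists that are copied and multiplied as well as merged. That bound does not depend on the number of cliques.

Section 2 sets up the model. Section 3 proves the lower bound. Section 4 presents the algorithm, and Section 5 analyses its storage and compares the bounds. Section 6 lists related problems.

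## 2. Basic structure

We consider a junction tree with cliques $\mathscr C$, configuration space $\mathscr H$, and a function
$$f(x)=\prod_{C\in\mathscr C}a_C(x_C),$$
where the potentials $a_C$ are non-negative. Separator potentials and evidence have been absorbed into the $a_C$, so $f$ need not sum to one. We assume $2\le M\le|\mathscr H|$, and write $x^1,\ldots,x^M$ for the configurations with the $M$ highest values of $f$. Logarithms are to base 2.

### 2.1. Sweeps

Fix a collection of max-flows towards a root-clique, and write it out as a list of $N$ elementary operations, called *nodes*.

- An *entry node* reads one number $a_C(x_C)$.
- A *product node* multiplies the results of two earlier nodes, its left and right *inputs*.
- A *max node* takes the larger of the results of its left and right inputs.

The last node $o$ yields $\max f$. The *width* $\sigma$ is the number of registers needed to execute the list, when a result is discarded after its last use. On a chain whose separators have at most $s$ configurations, collection towards one end has $\sigma=O(s)$.

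A *sweep* presents the nodes once, in order, with their entries and register addresses. An *$r$-sweep algorithm* sees $r$ sweeps and then writes its answer. It may compute anything it likes, but it remembers only what is in its working storage.

Lower bounds are stated in bits and upper bounds in *words*. A word holds a product of entries from distinct cliques, a quotient of two such products, or an integer of $O(\log NM)$ bits.

### 2.2. Derivations

Each node $v$ has a set $\mathscr D(v)$ of *derivations*, each with a value.

- An entry node has one derivation, whose value is the entry.
- At a max node, $\mathscr D(v)$ is the disjoint union of the sets of the two inputs.
- At a product node, $\mathscr D(v)$ is their Cartesian product, and values multiply.

A derivation is thus a tree of nodes. The derivations of $o$ are the configurations, and their values are given by $f$. No node occurs twice in a derivation, because the two inputs of a product are computed from disjoint sets of cliques.

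If the node $w$ occurs in $x\in\mathscr D(v)$, we write $x=c[y]$. Here $y\in\mathscr D(w)$ is the *part* of $x$ at $w$, and $c$ is a *context* with *site* $w$. The context consists of a path from $w$ up to $v$, together with a *side derivation* of the other input at each product node above $w$ on the path. Any $y'\in\mathscr D(w)$ may be substituted for $y$.

We order $\mathscr D(v)$ by decreasing value, and write $y\prec y'$ if $y$ comes earlier. Ties at a max node are broken in favour of the left input, and then by the order at the input. Ties at a product node are broken lexicographically. The position of a derivation in this order is its *rank*, and we take $x^1,\ldots,x^M$ to be the first $M$ derivations of $o$.

**Lemma 1.** If $y\prec y'$, then $c[y]\prec c[y']$. In particular, the rank of a part is at most the rank of the whole.

*Proof.* For a context of one step, the value of $c[y]$ is at least that of $c[y']$, and a tie is broken in favour of $c[y]$. The general case follows by induction along the path. □

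A max node $w$ in $x$ is a *sidetrack* of $x$ if $x$ and the first derivation of $w$ use different inputs at $w$. A configuration is determined by its sidetracks: perform the usual trace-back, but take the losing input at each sidetrack. This is the implicit description of Eppstein (1998), and it is the one our algorithm returns. Writing out all coordinates of a configuration is a separate task, which we do not consider.

## 3. The lower bound

**Theorem 1.** Let $r\ge1$, $M\ge2$ and $s\ge2r+2$. Consider chains with at most $3(4s)^rM$ cliques $\{Z_{i-1},Z_i\}$, in which every variable has $s$ states, and let flows be collected towards the last clique.

(a) A randomized $r$-sweep algorithm that computes $f(x^M)$ with probability at least $2/3$ on every such chain needs at least $sM^{1/r}/(78r^4)$ bits of storage.

(b) If it lists $f(x^1),\ldots,f(x^M)$ with that probability, it also needs at least $M-2$ bits.

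We first prove a bound for a look-up problem, and then build a chain that performs the look-up.

### 3.1. Nested look-ups

Fix an integer $D$. A *string of height* 0 is a bit, and its *answer* is that bit. A string of height $h\ge1$ consists of $D$ strings $X_1,\ldots,X_D$ of height $h-1$, followed by a pointer $J\in\{1,\ldots,D\}$. Its answer is the answer of $X_J$. In a random string, all bits and pointers are independent and uniform.

A *reader of type* $(B_1,\ldots,B_r)$ makes $r$ sweeps over the string. In sweep $i$ it runs a deterministic automaton with at most $2^{B_i}$ states, whose transitions may depend on the position. This automaton, including its initial state, may be chosen as any function of the final states of the earlier sweeps. The output is a function of all the final states. A reader with no sweeps gives a constant output.

**Lemma 2.** Suppose a reader of type $(B_1,\ldots,B_r)$ is correct with probability $\gamma$ on random strings of height $h\ge1$. Then some reader of type $(B_1+B_2,B_3,\ldots,B_r)$ is correct on random strings of height $h-1$ with probability at least
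$$\gamma-\sqrt{B_1\ln2/(2D)}.$$
For $r=1$, the new reader has no sweeps.

*Proof.* Let $\Pi$ be the state of the first sweep just before it reads $J$, and put $V=(J,X_{<J},\Pi)$. The string $X_J$ is independent of $(J,X_{<J})$, and $J$ is independent of $(X_1,\ldots,X_D,\Pi)$. The chain rule for mutual information gives
$$I(X_J;V)=\frac1D\sum_{j=1}^D I(X_j;\Pi\mid X_{<j})=\frac1D I(X_1,\ldots,X_D;\Pi)\le\frac{B_1}D .$$
By Pinsker's inequality, the law of $(X_J,V)$ is within total variation distance $\epsilon=\sqrt{B_1\ln2/(2D)}$ of the product of its marginals.

We construct the new reader at random. Draw $V$ from its marginal law. For every state $\omega$, draw a suffix $\Sigma_\omega$ uniformly among the sequences $(X_{J+1},\ldots,X_D)$ that lead the first sweep from $\omega$ to $\Pi$. If there is no such sequence, choose $\Sigma_\omega$ arbitrarily.

On input $Y$, the new reader imitates the old one with $Y$ in place of $X_J$. The pair $(\Pi,J)$ determines the final state of the old first sweep, and hence the automaton of the old second sweep. The new first sweep runs both of these old automata over $Y$, each from the state it reaches on $X_{<J}$. This takes $B_1+B_2$ bits.

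Let $\omega$ be the state in which the old first automaton leaves $Y$. From now on the new reader uses the suffix $\Sigma_\omega$. The final state of each later old sweep is obtained by continuing over $\Sigma_\omega$ and $J$ from the state in which it leaves $Y$. So each remaining old sweep, and the old output, can be imitated using only the final states of the new sweeps. If $r=1$, the output is already determined by $(\Pi,J)$.

If $(Y,V)$ had the law of $(X_J,V)$, then $(X_{<J},Y,\Sigma_\omega,J)$ would be a random string with the same answer as $Y$. The imitation would be exact, and correct with probability $\gamma$. In fact $Y$ and $V$ are independent, which changes this probability by at most $\epsilon$. Finally, fix the best choice of $V$ and the $\Sigma_\omega$. □

**Corollary 1.** A randomized algorithm that finds the answer of every string of height $r$ with probability at least $2/3$, in $r$ sweeps and with $B$ bits, has $B\ge D/(13r^3)$.

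*Proof.* Fixing the random choices gives a reader of type $(B,\ldots,B)$ that is correct with probability at least $2/3$ on random strings. Apply Lemma 2 $r$ times. In the $j$th application, $B_1=jB$. At the end a constant guesses a uniform bit, so
$$\frac12\ge\frac23-\sum_{j=1}^r\sqrt{\frac{jB\ln2}{2D}}\ge\frac23-\sqrt{\frac{r^3B\ln2}{2D}} .$$
The claim follows, since $18\ln2<13$. □

### 3.2. A chain that performs the look-up

Let $D=tn$, and index the substrings lexicographically by pairs $(j,i)$ with $1\le j\le t$ and $0\le i<n$. A pointer is then a pair $(J,I)$. The chain will follow $J$ by means of its states, and $I$ by means of the rank $M$. This is why the two factors multiply.

Each variable has an active state $0$, a detour state $*$, and parked states $(h,j)$ for $1\le h\le r$ and $1\le j\le t$. A potential is a table of transitions from $Z_{i-1}$ to $Z_i$. We use four kinds of piece.

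- *open*$(h)$: state $0$ moves to any of $(h,1),\ldots,(h,t)$.
- *swap*$(h,j)$: states $0$ and $(h,j)$ are exchanged.
- *close*$(h,j)$: state $(h,j)$ moves to $0$, and the states $(h,j')$ with $j'\ne j$ have no move.
- *option*$(c)$, made of two cliques: in the first, state $0$ either stays or moves to $*$; in the second, $*$ moves to $0$.

A state whose moves are not specified stays where it is. The move from $0$ to $*$ has entry $2^{-c}$, and $c$ is the *cost* of the option. Every other permitted transition has entry 1, and all remaining entries are 0.

Put $q_h=(2n-1)^h$. For a string $X$ of height $h$ and an even *offset* $g$, we define a *block* of cliques. If $h=0$, the block is *option*$(g+X)$. If $h\ge1$, it is the following sequence.

1. *open*$(h)$.
2. For $j=1,\ldots,t$: first *swap*$(h,j)$; then, for $i=0,\ldots,n-1$, the block of $X_{j,i}$ with offset $g+2in^{h-1}$; then *swap*$(h,j)$ again.
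3. *close*$(h,J)$.
4. $(n-1-I)q_{h-1}$ copies of *option*$(g)$, and $Iq_{h-1}$ copies of *option*$(g+2n^h-1)$.

The length of the block does not depend on $X$. Each potential depends on at most one symbol of $X$, and the symbols are used in their order in the string.

**Lemma 3.** The block has a set of $q_h$ *live* options with the following properties.

(a) Every path of positive value that enters in state $0$ leaves in state $0$. These paths correspond one-to-one to the subsets of the live options, and a subset of total cost $c$ gives the value $2^{-c}$.

(b) The live costs lie in $[g,\,g+2n^h-1]$, and their median is congruent modulo 2 to the answer of $X$.

*Proof.* We use induction on $h$, the case $h=0$ being clear. A path parked in $(h,j)$ crosses any block of smaller height unchanged, with factor 1. A path that chooses $(h,j)$ in item 1 is therefore active in the blocks of $X_{j,0},\ldots,X_{j,n-1}$, and parked in all the other sub-blocks. It survives item 3 only if $j=J$.

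Declare live the options of item 4 and the live options of the blocks of $X_{J,0},\ldots,X_{J,n-1}$. There are $(2n-1)q_{h-1}=q_h$ of them, and (a) follows.

The $n$ sub-blocks have disjoint, increasing ranges of cost inside $[g,\,g+2n^h-1]$. The sub-blocks with $i<I$ and the copies of *option*$(g)$ together supply $(n-1)q_{h-1}$ costs, none larger than any live cost of sub-block $I$. The sub-blocks with $i>I$ and the other copies supply the same number of costs, none smaller. So the median is that of sub-block $I$, which proves (b). □

*Proof (Theorem 1).* Choose
$$t=\lfloor(s-2)/r\rfloor\ge\frac{s}{2r},\qquad n=\lfloor(M^{1/r}+1)/2\rfloor\ge\frac{M^{1/r}}3 .$$
Then $rt+2\le s$, and any further states are left unused. The number $q_r$ is odd and at most $M$, so $d=M-(q_r+3)/2$ is a non-negative integer. Put $G=2n^r$.

Given a string $X$ of height $r$, form a chain from a clique that forces $Z_0=Z_1=0$, then $d$ copies of *option*$(G)$, and then the block of $X$ with offset $G$. The number $p_h$ of cliques in a block satisfies $p_0=2$ and
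$$p_h=2+2t+Dp_{h-1}+2(n-1)q_{h-1}.$$
Hence $p_h\le2(4D)^h$, and the chain has at most $3(4s)^rM$ cliques.

All the options that a path can take have costs in $[G,2G-1]$. So $x^1$ takes no option, and every configuration with one option precedes every configuration with two or more. The median live cost of the block therefore gives the value of rank
$$1+d+(q_r+1)/2=M .$$
By Lemma 3, the parity of $-\log f(x^M)$ is the answer of $X$.

A sweep over the chain can be simulated during a sweep over $X$ with the same storage, by treating all cliques that depend on one symbol in a single transition. Corollary 1 gives $B\ge tn/(13r^3)\ge sM^{1/r}/(78r^4)$, which proves (a).

For (b), follow the initial clique by $M-1$ options with costs $2M+2i+b_i$, for $0\le i\le M-2$, where the $b_i$ are random bits. The $M$ highest values determine all the $b_i$. Once the random choices of the algorithm are fixed, its output is a function of its storage after the last sweep. Hence $2^B\ge\frac23\,2^{M-1}$. □

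These chains can be read as probability models. Divide the potentials by $s$, and send the missing mass to one further absorbing state. Then $f$ is, up to a known constant, the law of a Markov chain restricted by the evidence that this state is never visited.

**Example 1.** The construction works whenever $d\ge0$. Take $r=1$, $t=2$, $n=3$ and $M=4$, so that $G=6$ and $d=0$. If the bits $X_{2,0},X_{2,1},X_{2,2}$ are $0,1,1$, their options cost $6,9,11$. The pointer $(2,1)$ adds options costing 6 and 11. The four highest values are $1,2^{-6},2^{-6},2^{-9}$, and the odd exponent reveals $X_{2,1}=1$. The pointer $(2,0)$ would add two options costing 6. Then $f(x^4)=2^{-6}$, which reveals $X_{2,0}=0$. □

## 4. The M most probable configurations in r sweeps

In this section the junction tree is arbitrary.

### 4.1. Introduction to the algorithm

The algorithm maintains a set $P$ of *marked* nodes, with $o\in P$. A marked node passes on only its first two derivations (or its only one). The first is the default. The second stands in for all the others, which are substituted for it at the end.

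Let $\mathscr F_P(v)$ be the set of derivations of $v$ whose part at every marked node other than $v$ has rank at most 2. By Lemma 1 it contains the first two derivations of $v$. It is the union or product of the sets passed on by the inputs of $v$, where an unmarked input $u$ passes on all of $\mathscr F_P(u)$.

The *body* of $x\in\mathscr D(v)$ consists of $v$ and the nodes reached from $v$ by descending in $x$ without entering a marked node.

A derivation is *useful* if it is a part of one of $x^1,\ldots,x^M$. By Lemma 1, the useful derivations of a node form an initial segment of its order, and there are at most $M$ of them. Let $\mathscr U_P(v)$ be the set of useful members of $\mathscr F_P(v)$. The *load* of $P$ is
$$\max_v|\mathscr U_P(v)|,$$
the maximum being over all nodes, marked or not.

If the load is at most $K$, a sweep with lists of length $K$ loses nothing useful. Each of the first $r-1$ sweeps will add marks that divide the load by about $M^{1/r}$.

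**Example 2.** Take a chain of $M-1$ options with costs in $[G,2G-1]$. The node that holds the flow in state $0$ after the $i$th option has $i+1$ useful derivations. If every $b$th of these nodes is marked, each of them has $|\mathscr U_P(v)|\le b+2$: two derivations come from the previous mark, and at most $b$ take one later option. In a general model the useful options are hidden among many others, and their identity may be settled only by the last clique. The places to mark must therefore be found by sampling. □

### 4.2. Routes

We give each $x\in\mathscr D(v)$ a *route*, which descends from $v$ to an entry node. At a max node it moves to the input that $x$ uses. At a product node, where the part of $x$ is a pair $(a,b)$, it moves to the left input if $a$ has rank at least 2, and to the right input otherwise.

At each node of the route we record the context of $x$ with that site. Each context determines the previous one, and the last determines $x$. These contexts are therefore the vertices of a rooted tree, the *route tree* of $v$, whose leaves are the members of $\mathscr D(v)$.

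Let $\Lambda(z)$ be the set of leaves at or below the vertex $z$. A *cell* is a set of the form $\Lambda(z)$, or $\Lambda(z)\setminus\Lambda(z')$ with $z'$ at or below $z$.

The *outline* of a list of derivations is the subtree spanned by its members, with non-branching vertices suppressed. Each branching vertex is labelled with its site and the two inputs of that site. An outline takes $O(1)$ words per member.

Outlines can be maintained during a sweep. At a max node, the subtrees of the root are the route trees of the inputs. At a product node there is one subtree for each right part $b$, namely the route tree of the left input without its first derivation. There is one more subtree for the first left part, namely the route tree of the right input. So the outline of a list at $v$ is put together from restrictions of the outlines at its inputs.

### 4.3. The phases of the algorithm

**Sampling-phase.** This phase is one sweep. It has integer parameters $m$, a bound on the load, and $k\ge2$. At each node $v$ it computes a *sample*, which is an ordered list of members of $\mathscr F_P(v)$ with positive integer weights. A sample is stored as its values, weights and outline.

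The *candidates* at $v$ are formed from the lists passed on by its inputs. At a max node we take the union and keep the weights. At a product node we take all pairs and multiply the weights. An entry node has one candidate, of weight 1.

We scan the candidates in the order $\prec$. Let $R$ be the total weight kept so far at $v$. A candidate of weight $\mu$ is treated as follows.

1. While $0<k\mu\le R$, toss a fair coin and multiply $\mu$ by 0 or by 2 accordingly.
2. If now $R+\mu>8m$, end the scan. Otherwise keep the candidate if $\mu>0$.

By induction and Lemma 1, the first two derivations of every node are kept with weight 1, and no coin is ever tossed for them. An unmarked node passes on its whole sample, and a marked node passes on only these two.

Each kept candidate after the first multiplies $R$ by more than $1+1/k\ge2^{1/k}$. A sample therefore has at most
$$1+k\log(8m)\tag{1}$$
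members.

The weights in a sample are dependent, since one sampled derivation may be copied into many later ones. The next lemma shows that this does little harm. The reason is that a derivation with many useful extensions cannot have many predecessors, since each predecessor has at least as many extensions.

**Lemma 4.** Let $v\in P$, let $\mathscr U=\mathscr U_P(v)$ have at most $m$ members, and let $L\ge\log(16m)$. For every $A\subseteq\mathscr U$, the sample at $v$ gives $A$ total weight at least $|A|/3$, except with probability at most
$$2\exp\left(-\frac{k|A|}{48Lm}\right).$$

*Proof.* A toss for a candidate $y$ at a node $u$ *affects* $x\in\mathscr U$ if $u$ is in the body of $x$ and $y$ is the part of $x$ at $u$. At any moment, let $h(x)$ be the number of tosses that have affected $x$, and let $W(x)$ be the product of their outcomes. Thus $W(x)$ starts at 1, and is always $0$ or $2^{h(x)}$. Write $W(A)=\sum_{x\in A}W(x)$.

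*The effect of one toss.* Consider a moment during the scan at $u$. For $y\in\mathscr F_P(u)$, let $\Gamma(y)$ be the set of contexts $c$ such that $c[y]\in\mathscr U$ and $u$ is in the body of $c[y]$.

Suppose $y'\prec y$ in $\mathscr F_P(u)$ and $c\in\Gamma(y)$. Then $c[y']$ lies in $\mathscr F_P(v)$, because no node other than $v$ on the path of $c$ is marked. It also precedes $c[y]$, so it is useful. Hence
$$\Gamma(y)\subseteq\Gamma(y').\tag{2}$$

For a candidate $y$ of current weight $\mu(y)$, and for $c\in\Gamma(y)$, we have $W(c[y])=\mu(y)\nu(c)$. Here $\nu(c)$ is the product of the outcomes of the affecting tosses made in the side derivations. It does not depend on $y$, and the nodes above $u$ on the path have not yet been scanned.

Put $e(y)=\sum_{c\in\Gamma(y)}\nu(c)$. Let $y$ be the current candidate, and let $y'$ range over those already kept. By (2), $e(y')\ge e(y)$. Since $u$ occurs at most once in a derivation,
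$$(R+\mu(y))\,e(y)\le\sum_{y'}\mu(y')e(y')+\mu(y)e(y)\le W(\mathscr U).\tag{3}$$
A toss is made only when $k\mu(y)\le R$. So the total weight $\mu(y)e(y)$ that it affects is at most $W(\mathscr U)/k$.

*The end of a scan.* If $\Gamma(y)$ is not empty, it contains a context all of whose side derivations have rank 1, by Lemma 1. This context has $\nu=1$, so $e(y)\ge1$, and (3) gives $R+\mu(y)\le W(\mathscr U)$.

Suppose that $W(\mathscr U)\le8m$ throughout the sweep. By (2), no scan then ends at or before a candidate with non-empty $\Gamma$. Induction up the body shows that every $x\in\mathscr U$ whose final $W(x)$ is positive is in the sample at $v$, with weight $W(x)$.

*Concentration.* Stop the process when $W(\mathscr U)$ first exceeds $8m$, or else at the end of the sweep. Up to and including that time, $h(x)\le L$ whenever $W(x)>0$. For $E\subseteq\mathscr U$ and $\eta=\pm1$, define
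$$\Phi=\sum_{x\in E}\left(1-\eta\frac{h(x)}{2L}\right)W(x),\qquad\lambda=\frac{k}{24Lm}.$$
Initially $\Phi=|E|$, and always $\frac12W(E)\le\Phi\le\frac32W(E)$.

Suppose a toss affects members of $E$ of total weight $a$. Then $a\le8m/k$, so $\lambda a\le1/(3L)$. The toss changes $\Phi$ by $-\eta a/(2L)\pm b$, with equally likely signs, where
$$b=\sum_{x\in E\text{ affected}}\left(1-\eta\frac{h(x)+1}{2L}\right)W(x)\in[0,\tfrac32a].$$
The expected factor by which $\exp(\eta\lambda\Phi)$ changes is therefore
$$\exp\left(-\frac{\lambda a}{2L}\right)\cosh(\lambda b)\le\exp\left(-\frac{\lambda a}{2L}+\frac98\lambda^2a^2\right)\le1 .$$
So $\exp(\eta\lambda\Phi)$ is a supermartingale. The number of tosses is bounded, and we apply Markov's inequality at the stopping time in two cases.

First take $E=\mathscr U$ and $\eta=1$. If $W(\mathscr U)$ exceeds $8m$, then $\Phi>4m$. This has probability at most $\exp(-3\lambda m)$.

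Next take $E=A$ and $\eta=-1$. If $W(A)<|A|/3$ at the stopping time, then $\Phi<|A|/2$. This has probability at most $\exp(-\lambda|A|/2)$.

Outside these two events the conclusion holds. Since $|A|\le m$, the bound follows. □

**Marking-phase.** Let $\theta$ be an integer with $2\le\theta\le m$. We call the sample at $v\in P$ *good* if it gives weight at least $\theta/3$ to every cell that contains at least $\theta$ members of $\mathscr U_P(v)$.

Any two of the sets $\Lambda(z)\cap\mathscr U_P(v)$ are nested or disjoint, so there are at most $2m$ of them, counting the empty set. The cells therefore cut out at most $4m^2$ subsets of $\mathscr U_P(v)$. By Lemma 4,
$$\Pr(\text{the sample at }v\text{ is not good})\le8m^2\exp\left(-\frac{k\theta}{48Lm}\right).\tag{4}$$

For each $v\in P$, arrange the sample in depth-first order of its outline. Lay the weights end to end as half-open intervals inside $(0,8m]$, and *select* each member whose interval contains a multiple of $\theta/6$. At most $48m/\theta$ members are selected.

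The sampled members of a cell form at most two runs in this order, and a run of weight at least $\theta/6$ contains a selected member. So a good sample has the following property:
$$\text{a cell with no selected member contains at most }\theta-1\text{ members of }\mathscr U_P(v).\tag{5}$$

A *fork* is the lowest common ancestor of two distinct selected members. Let $P'$ consist of $P$, the sites of all forks for all $v\in P$, and the inputs of these sites. There are fewer forks at $v$ than $48m/\theta$, by at least one, so
$$|P'|\le144\,(m/\theta)\,|P|.\tag{6}$$

**Lemma 5.** If the samples at all $v\in P$ are good, the load of $P'$ is at most $\theta+2$.

*Proof.* Let $w$ be any node, and let $\mathscr Y$ be the set of members of $\mathscr U_{P'}(w)$ of rank at least 2. We must show that $|\mathscr Y|\le\theta+1$, and may assume that $\mathscr Y$ is not empty.

Choose a context $c$ that extends the last member of $\mathscr Y$ to one of $x^1,\ldots,x^M$. By Lemma 1 we may take all its side derivations to have rank 1, and $c[y]$ is then among $x^1,\ldots,x^M$ for every $y\in\mathscr Y$. Let $v$ be the first node of $P$ on the path of $c$ from $w$ upwards, possibly $w$ itself. Let $z$ be the portion of $c$ between $w$ and $v$.

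For $y\in\mathscr Y$, the derivation $z[y]$ is useful and lies in $\mathscr F_P(v)$. Its parts along the path from $v$ to $w$ have rank at least 2, while its side derivations have rank 1. Its route therefore follows this path. Thus $z$ is a vertex of the route tree of $v$, and
$$\{z[y]:y\in\mathscr Y\}\subseteq\mathscr U_P(v)\cap\Lambda(z).$$

If $\Lambda(z)$ has no selected member, (5) gives $|\mathscr Y|\le\theta-1$. Otherwise let $z'$ be the lowest common ancestor of the selected members of $\Lambda(z)$. By (5), at most $\theta-1$ of the $z[y]$ lie outside $\Lambda(z')$. There are three cases.

- If $z'$ is a leaf, at most one $z[y]$ lies in $\Lambda(z')$.
- If $z'$ is a fork strictly below $z$, its site is a node of $P'$ other than $w$. A derivation $z[y]$ in $\Lambda(z')$ is determined by its part at that site. This part has rank at most 2, since $y\in\mathscr F_{P'}(w)$. So at most two of the $z[y]$ lie in $\Lambda(z')$.
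- If $z'=z$ is a fork, both inputs of $w$ are in $P'$. Then $|\mathscr F_{P'}(w)|\le4$, so $|\mathscr Y|\le3$.

In each case $|\mathscr Y|\le\theta+1$. □

**Assembly-phase.** This phase uses the last sweep, and involves no randomness.

**Lemma 6.** Suppose the load of $P$ is at most $K$, where $K\ge2$. Then one sweep and $O(K(\sigma+|P|))$ words suffice to list the values and sidetracks of $M$ most probable configurations, in time polynomial in $N$, $K$ and $M$.

*Proof.* For $x\in\mathscr D(v)$, consider the marked nodes of $x$ immediately below its body. Call such a node *open* if the part of $x$ there has rank at least 2. The *flags* of $x$ are its open nodes and the sidetracks in its body.

*The sweep.* At every node $v$ we compute the first $K$ members of $\mathscr F_P(v)$, which we call *items*. By Lemma 1 they are formed from the items passed on by the inputs. At each marked node we save the list.

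The flags need only $O(1)$ words per item. Indeed, each item $x$ other than the first has an earlier item $\pi(x)$ whose flags are those of $x$ with one removed. We store a pointer to $\pi(x)$ and the removed flag, using these rules.

- When a marked node $u$ passes on its second derivation, that derivation gets the single flag "$u$ is open", and points to the first.
- At a max node $v$, an item that comes from a non-first member $y$ of an input's list points to the item that comes from $\pi(y)$. A non-first item that comes from the first member of an input's list has the single flag "$v$ is a sidetrack", and points to the first item.
- At a product node, $\pi(a,b)$ is $(\pi(a),b)$ if $a$ is not first, and $(a,\pi(b))$ otherwise.

*Assemblies.* For $v\in P$ and $x\in\mathscr D(v)$, let $\bar x$ be obtained by putting the second derivation at every open node of $x$. Then $\bar x\in\mathscr F_P(v)$ and $\bar x\preceq x$. Also, $\bar x$ has rank 1 only if $x$ has. The derivation $x$ corresponds one-to-one to $\bar x$ together with a derivation of rank at least 2 for each open node. If $x$ is useful, then so are its parts, and $\bar x\in\mathscr U_P(v)$ is a saved item.

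An *assembly* is made by choosing a saved item at $o$, then a non-first saved item at each of its open nodes, and so on recursively. By the previous paragraph, distinct assemblies are distinct configurations, and $x^1,\ldots,x^M$ are all assemblies. The sidetracks of an assembly are the sidetrack flags of its items. It remains to list the best $M$ assemblies.

*The search.* Give a partial assembly the value obtained by leaving the second derivation at each untreated open node. Choosing the item $y$ at an open node $u$ multiplies this value by the ratio of the value of $y$ to that of the second derivation of $u$, with $0/0=0$. This ratio is at most 1, and choosing the second derivation itself changes nothing. So the value of a partial assembly is exactly the maximum over its completions.

We now use iterative deepening (Korf, 1985). Starting with $\tau=\max f$, search depth first, cut off partial assemblies of value below $\tau$, and print the assemblies of value $\tau$. Then lower $\tau$ to the largest value that was cut off, and repeat. Stop as soon as $M$ assemblies have been printed.

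Each search prints at least one assembly and reaches at most $M$, and every partial assembly that it expands leads to one of those it reaches. No node occurs twice in a derivation, so a partial assembly takes $O(|P|)$ words. □

### 4.4. The algorithm

Let $1\le r\le\log M$, and put
$$K=\max\{4,\lceil M^{1/r}\rceil\},\qquad L=\lceil\log(16K^r)\rceil,\qquad k=864KL^2 .$$

**Step 1.** Let $P=\{o\}$ and $m=K^r$.

**Step 2.** If $m=K$, go to **Step 5**.

**Step 3.** Sampling-phase:

- Make one sweep with marks $P$ and parameters $m$ and $k$.
- When a node $v\in P$ has been scanned, select members of its sample with $\theta=m/K-2$, and record the labels of the forks.

**Step 4.** Marking-phase:

- Replace $P$ by $P'$ and $m$ by $m/K$, and return to **Step 2**.

**Step 5.** Assembly-phase:

- Make one sweep with lists of length $K$, and print the best $M$ assemblies.

## 5. Complexity analysis

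**Theorem 2.** Let a collection of max-flows in a junction tree have $N$ nodes and width $\sigma$, and let $1\le r\le\log M$. The algorithm makes $r$ sweeps, runs in time polynomial in $N$ and $M$, and uses
$$O\big(\sigma M^{1/r}\log^3M+576^{\,r}M\big)$$
words. With probability at least $1-1/M$, it lists the exact values and the sidetracks of $M$ most probable configurations, in order of decreasing value.

*Proof.* Since $M^{1/r}\ge2$, we have $K\le2M^{1/r}$. Hence $M\le K^r\le2^rM\le M^2$ and $L=O(\log M)$. Step 3 is executed $r-1$ times. In it $m/K\ge4$, so $\theta\ge2$ and $m/\theta\le2K$. By (6), each marking-phase multiplies $|P|$ by at most $288K$.

*Correctness.* The load is initially at most $M\le K^r$. If all samples at marked nodes are good, Lemma 5 shows that the load is at most $m$ each time Step 2 is reached. Lemma 6 then gives the correct output.

The total number of samples at marked nodes is at most $(288K)^r\le K^{6r}\le2^{6L}$. Given that those of the earlier sweeps were good, (4) shows that each fails to be good with probability at most
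$$8m^2\exp\left(-\frac{k}{96LK}\right)\le2^{2L}\exp(-9L).$$
The probability of any failure is therefore at most $2^{8L}\exp(-9L)\le2^{-L}\le1/M$.

*Storage.* By (1), a sample has at most $kL=O(M^{1/r}\log^3M)$ members. A sweep holds $O(\sigma)$ samples at a time. The candidates at a product node need not be stored, since a heap with one pointer for each member of the left list generates them in order.

There are never more than $(288K)^{r-1}$ marks, so $K|P|\le576^{\,r}M$. Lemma 6 bounds the storage of Step 5.

*Time.* The work at each node in Step 3 is polynomial in $kL$, and Step 5 is covered by Lemma 6. □

No attempt has been made to reduce the constants. On the chains of Theorem 1, every value is 0 or a power of 2, and a word can be stored in $O(r\log sM)$ bits. The two theorems can therefore be compared directly.

**Corollary 2.** Fix $r$, and let $s\ge2r+2$ and $M\ge2^r$. Consider randomized $r$-sweep algorithms that list the $M$ highest values on chains whose separators have at most $s$ configurations, with collection towards one end. The least worst-case number of words lies between
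$$\Omega\left(\frac{M+sM^{1/r}}{\log sM}\right)\quad\text{and}\quad O\big(M+sM^{1/r}\log^3M\big).$$

*Proof.* Combine Theorems 1 and 2, with $\sigma=O(s)$. □

We can also say how many sweeps bring the storage close to that of a single vector flow.

**Corollary 3.** Fix $0<\delta<\Delta$, and let $M^{1+\delta}\le s\le M^{1+\Delta}$. For the problem of Corollary 2, $\Theta(\log M/\log\log M)$ sweeps are necessary and sufficient for a storage of $s(\log M)^{O(1)}$ words.

*Proof.* With $r=\lceil\log M/\log\log M\rceil$ we have $M^{1/r}\le\log M$ and $576^{\,r}M=M^{1+o(1)}$. So Theorem 2 gives $O(s\log^4M)$ words. Conversely, suppose that $r\le\log M$ sweeps suffice. For large $M$ we have $s\ge2r+2$, and a word on the chains of Theorem 1 has $O(\log^2M)$ bits. That theorem gives $M^{1/r}\le(\log M)^{O(1)}$, and hence $r=\Omega(\log M/\log\log M)$. □

**Table 1.** *Storage for the $M$ highest values on a chain of $p$ cliques, each with $s^2$ entries, for fixed $r$*

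| Method | Sweeps | Storage |
|---|---|---|
| Matrix flows (Seroussi and Golmard, 1994) | 1 | $O(sM)$ words |
| Max-flow propagation (Nilsson, 1998) | 1 | $O(ps^2+pM)$ words |
| Theorem 2 (randomized) | $r$ | $O(M+sM^{1/r}\log^3M)$ words |
| Any method, for some $p=O(s^rM)$ (Theorem 1) | $r$ | $\Omega(M+sM^{1/r})$ bits |

## 6. Related problems

### 6.1. Other dynamic programs

Section 4 uses the junction tree only through the fact that no node occurs twice in a derivation. Theorem 2 therefore holds for every max-product calculation on non-negative entries with this property. An example is the problem of the $M$ shortest paths between two vertices of an acyclic graph, when the arcs are presented in the topological order of their heads and an arc of length $\ell$ is given the entry $2^{-\ell}$. The width is then, up to an additive constant, the number of distances that the ordinary shortest-path calculation holds at one time.

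### 6.2. Open questions

Theorem 1 requires all sweeps to run in the same direction. The proof of Lemma 2 runs two sweeps side by side, and it does not apply when one of them is reversed. We do not know whether alternating directions can lower the exponent $1/r$. Nor does the theorem apply to methods, such as checkpointing, that may reread any stretch of the chain at will.

The sampling-phase is the only randomized part of the algorithm. We do not know whether a deterministic algorithm can attain the bound of Theorem 2 for $r\ge2$ with a number of words independent of the number of cliques.
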